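# Optimal sample complexity of reinforcement learning with an expectile-based objective

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of trajectories needed to find an approximately stationary policy in finite-horizon reinforcement learning (RL), when the objective is the $\nu$-expectile of the cumulative cost. Patel et al. (2026) showed that $O(\epsilon^{-6})$ trajectories bring the projected gradient below $\epsilon$ in root mean square, provided the cost has a bounded density. We show that the dimension-free minimax complexity is $\Theta\big(1/(\nu(1-\nu)\epsilon^{3})\big)$. First, we derive estimation bounds for expectiles and a policy gradient theorem that allows atoms in the cost distribution. Next, we give an algorithm that attains the above rate with no density assumption. Finally, we prove a matching lower bound against all algorithms, including those that know the policy class and explore arbitrarily. To our knowledge, the lower bound is new even in the risk-neutral case, where $\Omega(\epsilon^{-3})$ was known only in oracle models that hide the trajectories.

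## 1 Introduction

Risk-sensitive RL replaces the expected cost of a policy by a quantity that also reflects the tail of its cost distribution. Expectiles (Newey and Powell, 1987) are a natural choice. At levels $\nu\ge1/2$ they are both coherent and elicitable (Bellini and Bignozzi, 2015), and they move from the mean to the worst case as $\nu$ increases from $1/2$ to $1$.

Patel et al. (2026) developed a policy gradient method for this objective. Their main theorem gives an $\epsilon$-stationary policy from $O(\epsilon^{-6})$ trajectories. Its constant grows rapidly with $\kappa=\max(\nu,1-\nu)/\min(\nu,1-\nu)$. It also assumes a bounded density, which excludes finite Markov decision processes (MDPs) with deterministic costs. We remove this assumption and determine the optimal dependence on $\epsilon$ and $\kappa$.

| Result | Trajectories | Density needed |
|---|---|---|
| Patel et al. (2026, Section 4.3) | $O(\kappa^{18}\epsilon^{-6})$ | yes |
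| Their proof, retuned with a constant step size | $O(\kappa^{9}\epsilon^{-4})$ | yes |
| Theorem 4 | $O(\kappa\,\epsilon^{-3})$ | no |
| Theorem 5 | $\Omega(\kappa\,\epsilon^{-3})$ | holds even with a bounded density |

The first two rows use the explicit constants of that paper: $O(\kappa^6)$ for the mean-squared gradient error and $O(\kappa^3)$ for smoothness. Our contributions are as follows.

**Policy evaluation:** For bounded costs, we estimate the expectile, and bracket the denominator in its gradient formula, with a sample size linear in $\kappa$.

**Control:** We extend the expectile policy gradient theorem to objectives with kinks. We then track the expectile and a descent direction in one recursion, using one trajectory per update.

**Lower bound:** We construct single-state MDPs, sharing one policy class, in which every stationary policy encodes $\Omega(\epsilon^{-3})$ bits about the costs. A trajectory carries only $O(1/\kappa)$ bits.

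**Related work.** The closest work is Patel et al. (2026), whose setting, stationarity criterion and gradient formula we use. Luo and Delage (2026) study dynamic expectiles, which define a different objective.

For the expected cost, variance reduction gives $O(\epsilon^{-3})$ trajectories (Xu et al., 2020; Yuan et al., 2020; Paczolay et al., 2026). Our recursion is of the STORM type (Cutkosky and Orabona, 2019). Short steps were used to control importance weights by Zhang et al. (2021) and Barakat et al. (2023). Momentum methods for bilevel problems also track an inner solution (Khanduri et al., 2021), but assume a Lipschitz inner Hessian, which the expectile loss lacks. Choosing among candidate outputs with fresh samples is an idea of Ghadimi and Lan (2013).

Arjevani et al. (2023) proved an $\Omega(\epsilon^{-3})$ bound for stochastic gradient oracles. Paczolay et al. (2026) proved one in a policy optimization model that hides states and actions and lets rewards depend on the parameter. They note that it does not apply directly to ordinary interaction with an MDP. For ordinary interaction, Cesani et al. (2026) prove an $\Omega(\epsilon^{-2})$ bound for $\epsilon$-optimality under gradient domination. Montenegro et al. (2026) reach stationarity with $\widetilde O(\epsilon^{-2})$ trajectories, using a uniform bound on importance-weight variances and a covering of the parameter set. This is consistent with Theorem 5, whose instances grow in dimension and diameter as $\epsilon\to0$.

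Our lower bound borrows the chain structure of Carmon et al. (2020) and the packing argument of Agarwal et al. (2012). It also tests equality by random hashing, as in private learning of point functions (Beimel et al., 2013).

Section 2 fixes the notation. Section 3 treats policy evaluation, and Section 4 contains the algorithm and both main theorems. Proofs are in the appendices.

## 2 Problem formulation

Consider an MDP with horizon $T$ and possibly random single-stage costs. The policies $\pi_\theta$ are indexed by a nonempty closed convex set $\Theta\subseteq\mathbb R^d$. A trajectory $\tau$ records states, actions and costs, and has law $p_\theta$ under $\pi_\theta$. We write $F=c(\tau)$ for its cumulative discounted cost. The score and the likelihood ratio are
$$
g(\theta,\tau)=\sum_{t=0}^{T-1}\nabla_\theta\log\pi_\theta(a_t|s_t),\qquad
w_{\theta'/\theta}(\tau)=\frac{dp_{\theta'}}{dp_\theta}(\tau)=\prod_{t=0}^{T-1}\frac{\pi_{\theta'}(a_t|s_t)}{\pi_\theta(a_t|s_t)}.
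$$
Both can be computed without knowing the MDP.

**Risk-sensitive objective.** We minimize the following function over $\Theta$.

**Definition 1.** Fix $\nu\in(0,1)$. Let $l_\nu(x)=\nu x$ for $x>0$ and $l_\nu(x)=(1-\nu)x$ otherwise. The expectile $\xi_\nu(\theta)$ is the unique $k$ with $\mathbb E_\theta[l_\nu(F-k)]=0$.

The level $\nu=1/2$ gives the expected cost. Set $\varsigma=1$ if $\nu\ge1/2$ and $\varsigma=-1$ otherwise, and define
$$
\ell(x)=\frac{l_\nu(x)}{\min(\nu,1-\nu)}=x+\varsigma(\kappa-1)(\varsigma x)_+,\qquad M(\theta,k)=\mathbb E_\theta[\ell(F-k)].
$$
The two slopes of $\ell$ are $1$ and $\kappa$. Note that $\kappa\le1/(\nu(1-\nu))\le4\kappa$.

**Example 1.** Take one step and two actions. The first action has cost uniform on $\{0,1\}$, and the second has cost uniform on $\{-1,0\}$. If the first is played with probability $p$, the expectile vanishes at $p=1-\nu$. Its left and right derivatives in $p$ there are $1/(\nu(3-2\nu))$ and $1/((1-\nu)(1+2\nu))$. For $\nu=0.9$ these are about $0.93$ and $3.57$. So without a density, the objective need not be differentiable.

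## 3 Policy evaluation for expectiles

In this section $\theta$ is fixed and $|F|\le1$.

### 3.1 Moment bounds

The variable $\ell(F-\xi_\nu(\theta))$ can be of order $\kappa$, but its second moment is only $O(\kappa)$. This is why our bounds are linear in $\kappa$.

**Lemma 1.** *Let $k,k'\in\mathbb R$ and $X=\ell(F-k)-\ell(F-k')$. Then*

*(a) $\mathbb E_\theta|X|=|M(\theta,k)-M(\theta,k')|$, and this lies between $|k-k'|$ and $\kappa|k-k'|$;*

*(b) $\mathbb E_\theta X^2\le\kappa|k-k'|\,|M(\theta,k)-M(\theta,k')|$;*

*(c) $\mathbb E_\theta|\ell(F-k)|\le4+|M(\theta,k)|$ and $\mathbb E_\theta[\ell(F-k)^2]\le2\kappa(8+M(\theta,k)^2)$.*

*Proof.* See Appendix A. ∎

### 3.2 Shifted expectiles and their estimation

For $y\in\mathbb R$, let $\xi^y(\theta)$ be the solution $k$ of $M(\theta,k)=-\varsigma y$, so that $\xi^0=\xi_\nu$. The map $y\mapsto\varsigma\xi^y(\theta)$ is the inverse of the increasing concave function
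$$
r\mapsto-\varsigma M(\theta,\varsigma r)=r-\varsigma\mathbb E_\theta F-(\kappa-1)\mathbb E_\theta(\varsigma F-r)_+ .
$$
It is therefore increasing, convex and $1$-Lipschitz, with right derivative
$$
\lambda^y(\theta)=\frac1{1+(\kappa-1)\mathbb P_\theta\big(\varsigma(F-\xi^y(\theta))>0\big)}\in[1/\kappa,1].
$$
By convexity,
$$
\lambda^y(\theta)\le\frac{\varsigma\big(\xi^{y'}(\theta)-\xi^y(\theta)\big)}{y'-y}\le\lambda^{y'}(\theta)\qquad\text{for }y<y'. \tag{1}
$$

Given $m$ independent trajectories from $p_\theta$, let $\hat\xi^y$ be the solution $k$ of $\frac1m\sum_j\ell(c(\tau_j)-k)=-\varsigma y$. For $\varepsilon>0$, put
$$
\hat\lambda=|\hat\xi^{4\varepsilon}-\hat\xi^{\varepsilon}|/\varepsilon. \tag{2}
$$

**Theorem 1.** *Let $0<\varepsilon\le1/5$ and $p=\exp(-m\varepsilon^2/(37\kappa))$. Then*
$$
\mathbb P\big(|\hat\xi^0-\xi_\nu(\theta)|\le\varepsilon\big)\ge1-4p,\qquad
\mathbb P\big(\lambda^0(\theta)\le\hat\lambda\le5\lambda^{5\varepsilon}(\theta)\big)\ge1-8p.
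$$

*Proof.* See Appendix B. ∎

## 4 Policy optimization for expectiles

### 4.1 Policy gradient theorem without a density

**Assumption 1.** For all $s,a$, the map $\theta\mapsto\log\pi_\theta(a|s)$ is continuously differentiable.

**Assumption 2.** $|c(\tau)|\le F_{\max}$ for all $\tau$.

**Assumption 3.** $\|g(\theta,\tau)\|\le S$ for all $\theta\in\Theta$ and all $\tau$.

**Assumption 4.** For all $\tau$, the map $g(\cdot,\tau)$ is $L_G$-Lipschitz on $\Theta$.

These are the first four assumptions of Patel et al. (2026), except that they ask for two derivatives in the first. We do not use their fifth assumption, the bounded density.

**Normalization.** Except in the statements of Theorems 4 and 5 and the remarks on them, we take $F_{\max}=S=1$. This is achieved by dividing costs by $F_{\max}$ and multiplying parameters by $S$. For the quantities $\Delta,\epsilon,\eta$ defined below, the rescaling acts as
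$$
(L_G,\Delta,\epsilon,\eta)\mapsto\Big(\frac{L_G}{S^2},\ \frac{\Delta}{F_{\max}},\ \frac{\epsilon}{F_{\max}S},\ \eta F_{\max}S^2\Big). \tag{3}
$$
In these units, put $\Lambda=1+L_G$ and
$$
H(\theta,k)=\mathbb E_\theta[\ell(F-k)g(\theta,\tau)],\qquad H(\theta)=H(\theta,\xi_\nu(\theta)).
$$

**Lemma 2.** *Under Assumptions 1–4, the following hold for $\theta,\theta'\in\Theta$ and $k,k'\in\mathbb R$.*

*(a) $\|H(\theta,k)-H(\theta,k')\|\le|M(\theta,k)-M(\theta,k')|$ and $\|H(\theta)\|\le4$.*

*(b) If $r=\|\theta'-\theta\|\le1/2$, then $|w_{\theta'/\theta}-1|\le\sqrt2\,r$ and*
$$
\begin{aligned}
|M(\theta',k)-M(\theta,k)|&\le\sqrt2\,r\,(4+|M(\theta,k)|),\\
\|H(\theta',k)-H(\theta,k)\|&\le(\sqrt2+L_G)\,r\,(4+|M(\theta,k)|),\\
\|H(\theta')-H(\theta)\|&\le12\Lambda r.
\end{aligned}
$$

*Proof.* See Appendix C. ∎

**Theorem 2.** *Suppose Assumptions 1–4 hold. Fix $y\in\mathbb R$ and $\theta,\theta'\in\Theta$. For $t\in[0,1]$, let*
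$$
\theta_t=\theta+t(\theta'-\theta),\qquad x(t)=\xi^y(\theta_t),\qquad A(t)=\langle H(\theta_t,x(t)),\theta'-\theta\rangle.
$$
*Then $x$ is Lipschitz. Each of its one-sided derivatives at $t$ exists and equals $\lambda A(t)$ for some $\lambda\in[1/\kappa,\lambda^y(\theta_t)]$. Moreover, $x'(t)=\lambda^y(\theta_t)A(t)$ for almost every $t$.*

*Proof.* See Appendix D. ∎

Accordingly, we write $\nabla\xi_\nu(\theta)=\lambda^0(\theta)H(\theta)$ at every $\theta$. If $\mathbb P_\theta(F=\xi_\nu(\theta))=0$, this is the gradient found by Patel et al. (2026, Section 4.1). At a kink it uses the steeper of the two slopes, so the convention does not weaken the stationarity requirement.

### 4.2 Recursive gradient estimation

The factor $\lambda^0$ may jump, whereas $H$ is Lipschitz with a constant independent of $\kappa$. We therefore estimate only $H$ during optimization. For $0<\varepsilon\le1/5$, set
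$$
\alpha=\frac{\varepsilon^2}{2^{15}\kappa},\qquad\beta=\frac1{8\kappa},\qquad\delta=\frac\alpha\Lambda,\qquad B=\Big\lceil\frac4\alpha\log\frac{2\kappa}\varepsilon\Big\rceil. \tag{4}
$$
Let $Z(\theta,k,\tau)=\ell(c(\tau)-k)\,(1,g(\theta,\tau))\in\mathbb R^{1+d}$. Its mean under $p_\theta$ is $(M(\theta,k),H(\theta,k))$.

We maintain a level $k_i$ and an estimate $z_i=(u_i,h_i)\in\mathbb R\times\mathbb R^d$ of this mean at $(\theta_i,k_i)$. Start from $k_{-B}=0$ and $z_{-B}=0$. For $i\ge-B$, draw $\tau_{i+1}\sim p_{\theta_{i+1}}$ and set
$$
\begin{aligned}
k_{i+1}&=k_i+\beta u_i,\\
z_{i+1}&=Z(\theta_{i+1},k_{i+1},\tau_{i+1})+(1-\alpha)\big[z_i-w_{\theta_i/\theta_{i+1}}(\tau_{i+1})\,Z(\theta_i,k_i,\tau_{i+1})\big].
\end{aligned} \tag{5}
$$

**Theorem 3.** *Suppose Assumptions 1–4 hold. Suppose each $\theta_{i+1}\in\Theta$ is determined before $\tau_{i+1}$ is drawn and satisfies $\|\theta_{i+1}-\theta_i\|\le\delta$. Then $\mathbb E\|h_i-H(\theta_i)\|^2\le3\varepsilon^2$ for all $i\ge0$.*

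*Proof.* See Appendix E. ∎

### 4.3 Recursive expectile policy gradient algorithm

Let $\Pi_\Theta$ denote Euclidean projection onto $\Theta$. For $\eta>0$, define
$$
\mathcal P_\Theta(\theta,h,\eta)=\frac{\theta-\Pi_\Theta(\theta-\eta h)}\eta,\qquad\Gamma_\eta(\theta)=\|\mathcal P_\Theta(\theta,\nabla\xi_\nu(\theta),\eta)\|.
$$

**Definition 2.** A random point $\hat\theta\in\Theta$ is *$\epsilon$-stationary* if $\mathbb E[\Gamma_\eta(\hat\theta)^2]\le\epsilon^2$.

This is the criterion for which Patel et al. (2026) obtain $O(\epsilon^{-6})$, with $\eta$ equal to their step size. We allow any $\eta>0$. Let $\Delta$ be a known upper bound on $\xi_\nu(\theta_0)-\inf_\Theta\xi_\nu$. The value $2F_{\max}$ is always valid.

**Algorithm 1.** *Input:* $\theta_0\in\Theta$, $\Delta$, $\epsilon$, $\eta$.

1. Put $\varepsilon=\epsilon/45$ and use the constants (4). Set $N=\lceil(\Delta+5\varepsilon)/(\varepsilon\delta)\rceil$ and $J=\lceil\delta/(\eta\varepsilon)\rceil$.
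2. Run (5) for $i=-B,\dots,-1$ with the parameter held at $\theta_0$.
3. For $i=0,\dots,N-1$, set $\theta_{i,0}=\theta_i$. For $j=0,\dots,J-1$, compute
$$
\theta_{i,j+1}\in\arg\min\big\{\langle h_i,\theta\rangle:\ \theta\in\Theta,\ \|\theta-\theta_{i,j}\|\le\delta/J\big\},
$$
taking the minimizer nearest to $\theta_{i,j}$. Set $\theta_{i+1}=\theta_{i,J}$ and apply (5).
4. Let $\theta(t)$, $t\in[0,N]$, be the piecewise linear path with $\theta(i+j/J)=\theta_{i,j}$. For $t\in[i+j/J,\,i+(j+1)/J)$, put $s(t)=(J/\delta)\langle h_i,\theta_{i,j}-\theta_{i,j+1}\rangle\ge0$.
5. Draw $t_1,t_2$ independently and uniformly from $[0,N)$. For $j=1,2$, compute $\hat\lambda_j$ by (2) from $B$ fresh trajectories at $\theta(t_j)$.

*Output:* the point $\hat\theta=\theta(t_j)$ with the smaller value of $\hat\lambda_js(t_j)$.

The $J$ inner steps use no samples. For $\Theta=\mathbb R^d$ and $h_i\ne0$, they reduce to $\theta_{i+1}=\theta_i-\delta h_i/\|h_i\|$.

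**Theorem 4.** *Suppose Assumptions 1–4 hold, $0<\epsilon\le F_{\max}S$ and $\eta>0$. Algorithm 1, run after the rescaling (3), returns an $\epsilon$-stationary point. It uses at most*
$$
C\,\frac{\kappa F_{\max}^2S^2}{\epsilon^2}\left[\Big(1+\frac{L_G}{S^2}\Big)\Big(1+\frac{S\Delta}\epsilon\Big)+\log\frac{2\kappa F_{\max}S}\epsilon\right]
$$
*trajectories, where $C$ is an absolute constant.*

*Proof.* See Appendix F. ∎

### 4.4 Lower bound

Here an algorithm may choose its actions by any randomized, history-dependent rule. It observes all states, actions and costs. It knows the policy class and the family of candidate MDPs, and its computation is unrestricted.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $\nu\in(0,1)$ and $F_{\max},S,L_G>0$, and put $S_*=\min(S,\sqrt{L_G})$. Suppose*
$$
0<\Delta\le F_{\max},\qquad0<\epsilon\le cS_*\Delta,\qquad0<\eta\le1/(F_{\max}S_*^2).
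$$
*Then there are a compact convex set $\Theta$, a policy class on a finite action set, and a finite family of one-state, one-step MDPs such that:*

*(i) Every member satisfies Assumptions 1–4 and $\sup_\Theta\xi_\nu-\inf_\Theta\xi_\nu\le\Delta$. In addition, $\log\pi_\theta$ is twice continuously differentiable, and $F$ has a density bounded by $2/F_{\max}$.*

*(ii) If an algorithm uses at most $n$ trajectories and achieves $\mathbb E[\Gamma_\eta(\hat\theta)]\le\epsilon$ on every member, then*
$$
n\ge c\,\frac{\Delta F_{\max}^2S_*^3}{\nu(1-\nu)\,\epsilon^3}.
$$

*Proof.* See Appendix G. ∎

**Remark 1.** An $\epsilon$-stationary point satisfies the requirement in (ii). Hence, for all sufficiently small $\epsilon$, Theorems 4 and 5 agree up to a factor that depends only on $L_G/S^2$. When $L_G\asymp S^2$, the minimax complexity is
$$
\Theta\!\left(\frac{\Delta F_{\max}^2S^3}{\nu(1-\nu)\,\epsilon^3}\right),
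$$
with absolute constants and no logarithmic factor.

**Remark 2.** The hard instances satisfy all five assumptions of Patel et al. (2026), and the range of $\eta$ contains the step sizes allowed in their theorem. Any horizon $T$ is obtained by appending cost-free steps in which the policy does not depend on $\theta$.

## 5 Conclusions

We determined the optimal dependence on the accuracy and the risk level in expectile policy optimization, and showed that no density assumption is needed to attain it. Two questions remain. Our bounds differ in their dependence on $S$ and $L_G$ when $L_G/S^2$ is very large or very small. Also, the lower bound uses a compact parameter set whose dimension and diameter grow as $\epsilon\to0$, so it does not settle the cases of fixed dimension or $\Theta=\mathbb R^d$. We have not optimized the numerical constants or run experiments.

## A Proof of Lemma 1

Since $\ell$ is increasing with slopes $1$ and $\kappa$, the variable $X$ has constant sign and $|k-k'|\le|X|\le\kappa|k-k'|$. This gives (a) and (b).

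Write $\xi=\xi_\nu(\theta)$. Then $\xi\in[-1,1]$, so $|F-\xi|\le2$. The positive and negative parts of $\ell(F-\xi)$ have equal means. One of them corresponds to slope $1$ and is at most $2$. Hence $\mathbb E_\theta|\ell(F-\xi)|\le4$. As $|\ell(F-\xi)|\le2\kappa$, it follows that $\mathbb E_\theta[\ell(F-\xi)^2]\le8\kappa$.

Now take $k'=\xi$. Parts (a) and (b) give $\mathbb E_\theta|X|=|M(\theta,k)|$ and $\mathbb E_\theta X^2\le\kappa M(\theta,k)^2$. Part (c) follows from $\ell(F-k)=\ell(F-\xi)+X$. ∎

## B Proof of Theorem 1

Bernstein's inequality states that the average of $m$ i.i.d. centered variables, each with variance at most $V$ and modulus at most $b$, exceeds $\varepsilon$ in modulus with probability at most $2\exp(-m\varepsilon^2/(2V+2b\varepsilon/3))$.

For $|y|\le1$, let $E_y$ be the event that the sample mean of $\ell(F-\xi^y(\theta))$ is within $\varepsilon$ of its expectation. This variable ranges over an interval of length at most $2\kappa$. By Lemma 1(c), its variance is at most $18\kappa$. Hence $\mathbb P(E_y^c)\le2p$.

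Put $r(y)=\varsigma\xi^y(\theta)$ and $\hat r(y)=\varsigma\hat\xi^y$. By monotonicity of the empirical equation, $E_y$ implies
$$
\hat r(y-\varepsilon)\le r(y)\le\hat r(y+\varepsilon).
$$
On $E_{-\varepsilon}\cap E_\varepsilon$ we get $r(-\varepsilon)\le\hat r(0)\le r(\varepsilon)$. Since $r$ is $1$-Lipschitz, this proves the first claim.

On $E_0\cap E_{2\varepsilon}\cap E_{3\varepsilon}\cap E_{5\varepsilon}$ we get
$$
r(0)\le\hat r(\varepsilon)\le r(2\varepsilon),\qquad r(3\varepsilon)\le\hat r(4\varepsilon)\le r(5\varepsilon).
$$
Together with (1), this gives
$$
\varepsilon\lambda^0(\theta)\le r(3\varepsilon)-r(2\varepsilon)\le\varepsilon\hat\lambda\le r(5\varepsilon)-r(0)\le5\varepsilon\lambda^{5\varepsilon}(\theta).\qquad∎
$$

## C Proof of Lemma 2

Part (a) follows from $\|g\|\le1$ and Lemma 1(a),(c).

Write $w=w_{\theta'/\theta}$. Integrating the score along the segment from $\theta$ to $\theta'$ gives $|\log w|\le r$. Thus $|w-1|\le e^r-1\le\sqrt2r$ for $r\le1/2$. It follows that
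$$
\|w\,g(\theta',\tau)-g(\theta,\tau)\|\le(\sqrt2+L_G)r.
$$
Multiply these two bounds by $|\ell(F-k)|$, integrate against $p_\theta$, and use Lemma 1(c). This proves the bounds for fixed $k$.

Finally, take $k=\xi_\nu(\theta)$. By (a) and the bounds just proved,
$$
\|H(\theta')-H(\theta)\|\le|M(\theta',k)|+\|H(\theta',k)-H(\theta,k)\|\le(8\sqrt2+4L_G)r\le12\Lambda r.\qquad∎
$$

## D Proof of Theorem 2

Fix $t,t'\in[0,1]$. The identity $\frac d{dr}w_{\theta_r/\theta}=w_{\theta_r/\theta}\langle g(\theta_r,\tau),\theta'-\theta\rangle$ and Fubini's theorem give
$$
I:=M(\theta_{t'},x(t'))-M(\theta_t,x(t'))=\int_t^{t'}\langle H(\theta_r,x(t')),\theta'-\theta\rangle\,dr.
$$
Since $M(\theta_{t'},x(t'))=-\varsigma y$, we have $M(\theta_t,x(t'))=-\varsigma(y+\varsigma I)$. That is,
$$
x(t')=\xi^{y+\varsigma I}(\theta_t). \tag{6}
$$

The function $H$ is jointly continuous by Lemmas 1(a) and 2, and $|x|\le1+|y|$. Hence $|I|$ is at most a constant times $|t'-t|$. By (1) and (6), $|x(t')-x(t)|\le|I|$, so $x$ is Lipschitz. Continuity then gives $I=(t'-t)A(t)+o(|t'-t|)$ as $t'\to t$.

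If $A(t)=0$, it follows that $x'(t)=0$. Suppose $A(t)\ne0$. By (6), the one-sided derivatives of $x$ at $t$ are $A(t)$ times the one-sided derivatives at $y$ of the convex function $y'\mapsto\varsigma\xi^{y'}(\theta_t)$. Opposite sides of $t$ correspond to opposite sides of $y$.

Both derivatives of this convex function are at least $1/\kappa$, and the larger is $\lambda^y(\theta_t)$. If $x$ is differentiable at an interior point $t$, they must coincide. Since a Lipschitz function is differentiable almost everywhere, the theorem follows. ∎

## E Proof of Theorem 3

Let $\mathbb E_i$ denote expectation given everything before $\tau_{i+1}$ is drawn. Define
$$
m_i=M(\theta_i,k_i),\qquad e_i=z_i-(m_i,H(\theta_i,k_i)),\qquad V_i=\|e_i\|^2+2u_i^2.
$$
For each fixed $i$ these variables are bounded. A superscript $0$ denotes the first coordinate of a vector. Since $m_i=u_i-e_i^0$, we have $m_i^2\le2V_i$.

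By Lemma 1(a), there is $D_i\in[1,\kappa]$, determined before $\tau_{i+1}$ is drawn, such that
$$
M(\theta_{i+1},k_{i+1})-M(\theta_{i+1},k_i)=-\beta D_iu_i.
$$
Put $Q_i=\frac12\beta D_iu_i^2$ and $W_i=256\kappa\alpha^2(4+V_i)$.

**Step 1: The estimation error.** Write $w=w_{\theta_i/\theta_{i+1}}$, $g_i=g(\theta_i,\cdot)$ and $g_{i+1}=g(\theta_{i+1},\cdot)$, all evaluated at $\tau_{i+1}$. Then $z_{i+1}=(1-\alpha)z_i+X$, where
$$
X=[\ell(F-k_{i+1})-\ell(F-k_i)]\,(1,g_{i+1})+\ell(F-k_i)\big[(1,g_{i+1})-(1-\alpha)w\,(1,g_i)\big].
$$
A change of measure gives $\mathbb E_i[wZ(\theta_i,k_i,\tau_{i+1})]=(m_i,H(\theta_i,k_i))$. Therefore
$$
e_{i+1}=(1-\alpha)e_i+\zeta,\qquad\zeta=X-\mathbb E_iX. \tag{7}
$$

By Lemma 1(b), the first summand of $X$ has second moment at most $2\kappa\beta^2D_iu_i^2=Q_i/2$.

By Lemma 2(b), the bracket in the second summand has norm at most $L_G\delta+\sqrt2(\alpha+\sqrt2\delta)\le4\alpha$. Also $w_{\theta_{i+1}/\theta_i}\le2$, so Lemma 1(c) gives
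$$
\mathbb E_{\theta_{i+1}}[\ell(F-k_i)^2]\le4\kappa(8+m_i^2)\le8\kappa(4+V_i).
$$
The second summand thus has second moment at most $W_i/2$. We conclude that
$$
\mathbb E_i\|\zeta\|^2\le Q_i+W_i,\qquad\mathbb E_i\|e_{i+1}\|^2\le(1-\alpha)\|e_i\|^2+Q_i+W_i. \tag{8}
$$

**Step 2: The level update.** Let $r_i=M(\theta_{i+1},k_i)-m_i$. The first coordinate of (7) can be written as
$$
u_{i+1}=(1-\beta D_i)u_i+(r_i-\alpha e_i^0)+\zeta^0.
$$
By Lemma 2(b),
$$
r_i^2\le2\alpha^2(4+|m_i|)^2\le6\alpha^2(8+m_i^2)\le12\alpha^2(4+V_i).
$$
Hence $(r_i-\alpha e_i^0)^2/\beta\le8\kappa\cdot26\alpha^2(4+V_i)\le W_i$.

Apply the convexity inequality $((1-x)u+a)^2\le(1-x)u^2+a^2/x$ with $x=\beta D_i\in[\beta,1/8]$. Using (8), we obtain
$$
\mathbb E_iu_{i+1}^2\le(u_i^2-2Q_i)+W_i+(Q_i+W_i)=u_i^2-Q_i+2W_i. \tag{9}
$$

**Step 3: Combining the bounds.** Add twice (9) to the second inequality in (8). Since $Q_i\ge u_i^2/(16\kappa)\ge2\alpha u_i^2$ and $1280\kappa\alpha\le\varepsilon^2/25$,
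$$
\mathbb E_iV_{i+1}\le(1-\alpha)V_i+5W_i\le(1-\alpha/2)V_i+\alpha\varepsilon^2/4.
$$
Initially $V_{-B}\le2\kappa^2$. So for $i\ge0$,
$$
\mathbb EV_i\le2\kappa^2e^{-\alpha B/2}+\varepsilon^2/2\le\varepsilon^2.
$$
Finally, Lemma 2(a) gives
$$
\|h_i-H(\theta_i)\|\le\|h_i-H(\theta_i,k_i)\|+|m_i|\le\sqrt2\|e_i\|+|u_i|\le\sqrt{3V_i}.\qquad∎
$$

## F Proof of Theorem 4

Let $\theta,\theta'\in\Theta$ and $p=\mathcal P_\Theta(\theta,h,\eta)$. The optimality condition for the projection is $\langle h-p,\theta-\eta p-\theta'\rangle\le0$. It implies
$$
\|p\|^2\le\langle h,p\rangle,\qquad\langle h,\theta-\theta'\rangle\le\|p\|\big(\eta\|h\|+\|\theta-\theta'\|\big). \tag{10}
$$
The map $h\mapsto p$ is $1$-Lipschitz and vanishes at $0$. In particular, $\Gamma_\eta\le4$ by Lemma 2(a).

Put $\mathcal E(t)=\|h_{\lfloor t\rfloor}-H(\theta(t))\|$. The path has speed at most $\delta$. Hence Theorem 3 and Lemma 2(b) give
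$$
\|\mathcal E(t)\|_{L^2}\le\sqrt3\,\varepsilon+12\alpha\le2\varepsilon\qquad(0\le t<N). \tag{11}
$$

**Step 1: Bounding the projected gradient.** Let $\theta(t)$ lie on the segment starting at $\theta_{i,j}$, and put $\rho=\delta/J\le\eta\varepsilon$. The definition of $\theta_{i,j+1}$ and the convexity of $\Theta$ give
$$
\langle h_i,\theta_{i,j}-\theta'\rangle\le s(t)\max(\rho,\|\theta_{i,j}-\theta'\|)\qquad\text{for all }\theta'\in\Theta.
$$
Write $\lambda=\lambda^0(\theta(t))$ and $p=\mathcal P_\Theta(\theta(t),\lambda h_i,\eta)$, and take $\theta'=\theta(t)-\eta p$. Since $\langle h_i,\theta(t)\rangle\le\langle h_i,\theta_{i,j}\rangle$, the first inequality in (10) yields
$$
\eta\|p\|^2\le\lambda\langle h_i,\theta(t)-\theta'\rangle\le\lambda s(t)(\rho+\eta\|p\|).
$$
Thus $\|p\|^2\le\lambda s(t)(\varepsilon+\|p\|)$, which implies $\|p\|\le\lambda s(t)+\varepsilon$. Replacing $h_i$ by $H(\theta(t))$ and using $\lambda\le1$, we get
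$$
\Gamma_\eta(\theta(t))\le\lambda^0(\theta(t))\,s(t)+\varepsilon+\mathcal E(t). \tag{12}
$$

**Step 2: Descent of a shifted expectile.** Put $y=5\varepsilon$ and $a(t)=\lambda^y(\theta(t))s(t)$. Lemma 2(a) gives $\|H(\theta,\xi^y(\theta))-H(\theta)\|\le y$. By construction, $\langle h_{\lfloor t\rfloor},\dot\theta(t)\rangle=-\delta s(t)$. Theorem 2 therefore shows that, for almost every $t$,
$$
\frac d{dt}\xi^y(\theta(t))\le-\delta a(t)+\delta(y+\mathcal E(t)).
$$
Since $\varsigma(\xi^y-\xi_\nu)\in[0,y]$, we have $\xi^y(\theta_0)-\xi^y(\theta_N)\le\Delta+y$. Integrating gives
$$
Y:=\frac1N\int_0^Na(t)\,dt\le\frac{\Delta+y}{N\delta}+y+\frac1N\int_0^N\mathcal E(t)\,dt.
$$
By the choice of $N$ and (11), $\|Y\|_{L^2}\le8\varepsilon$.

**Step 3: The selected point.** Let $\Omega$ be the event that $\lambda^0(\theta(t_j))\le\hat\lambda_j\le5\lambda^y(\theta(t_j))$ for both $j$. Apply Theorem 1 conditionally on the path and on $t_1,t_2$. This gives
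$$
\mathbb P(\Omega^c)\le16e^{-B\varepsilon^2/(37\kappa)}\le16(\varepsilon/2)^8\le\varepsilon^2/16.
$$
On $\Omega$, the selected time $\hat t$ satisfies
$$
\lambda^0(\hat\theta)\,s(\hat t)\le\min_j\hat\lambda_js(t_j)\le5\min_ja(t_j)\le5\sqrt{a(t_1)a(t_2)}.
$$
The two times are independent and uniform given the path, so $\mathbb E[a(t_1)a(t_2)]=\mathbb EY^2$. Also, $\mathbb E[\mathcal E(\hat t)^2]\le\mathbb E[\mathcal E(t_1)^2+\mathcal E(t_2)^2]\le8\varepsilon^2$.

Use (12) on $\Omega$ and $\Gamma_\eta\le4$ on $\Omega^c$. Then
$$
\|\Gamma_\eta(\hat\theta)\|_{L^2}\le40\varepsilon+\varepsilon+\sqrt8\,\varepsilon+\varepsilon\le45\varepsilon=\epsilon.
$$
The algorithm draws $N+3B$ trajectories. Substituting (4) and undoing the rescaling (3) gives the stated count. ∎

## G Proof of Theorem 5

By (3), applied with $S_*$ in place of $S$, it suffices to treat $F_{\max}=S=L_G=1$ and $\Delta,\eta\le1$. Notation introduced below is local to this appendix.

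### Part I: A function whose stationary points encode a long word

Let $0<\iota\le\Delta/72$, to be chosen later, and put
$$
K=\Big\lfloor\frac\Delta{72\iota}\Big\rfloor\ge1,\qquad m=\Big\lfloor\frac1{7\iota^2}\Big\rfloor\ge740,\qquad\mathcal Q=\{\pm m^{-1/2}\}^m.
$$
Let $\mathcal C\subseteq\mathcal Q$ be a maximal set with pairwise Euclidean distances at least $1$, that is, with Hamming distances at least $m/4$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\mathcal Q$. Hence $|\mathcal C|\ge e^{m/8}$. The instances are indexed by words $v=(v_1,\dots,v_K)\in\mathcal C^K$.

Let $\mathbb B$ be the closed unit ball of $\mathbb R^m$, and let $\Theta_0=[\frac12,K+\frac12]\times\mathbb B^K$. We write its points as $\vartheta=(t,x_1,\dots,x_K)$. Put $x_{\le j}=(x_1,\dots,x_j)$, $R_j=\|x_{\le j}-v_{\le j}\|^2$ and $R_0=0$.

We use three auxiliary functions.

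- The bump is $\phi(r)=(1-5r)_+^3$.
- The ramp $\omega$ is a fixed $C^2$ function with $0\le\omega'\le1$. It equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, and $\omega(s)=(1+s)/2$ for $|s|\le1/2$.
- The weights are $q_j(t)=\operatorname{sech}(t-j)\big/\sum_{i=1}^K\operatorname{sech}(t-i)$.

The first two derivatives of $\log q_j$ have modulus at most $2$. The denominator of $q_j$ is at most $1+\int_{\mathbb R}\operatorname{sech}=1+\pi$, so $q_j(t)\ge1/5$ whenever $|t-j|\le1/2$.

Define
$$
U_v(\vartheta)=t-6\sum_{j=1}^K\omega(t-j)\,\phi(R_j)-\frac18\sum_{j=1}^Kq_j(t)\langle x_j,v_j\rangle.
$$
Note that $|U_v|\le8K$. The coordinate $t$ acts as a clock. The last sum pulls the current block $x_j$ toward $v_j$. The other terms advance the clock if all blocks so far are correct, and turn it back otherwise.

**Lemma 3.** *If $R_K\ge1/4$, there is $\vartheta'\in\Theta_0$ with $\|\vartheta-\vartheta'\|\le2$ and $\langle\nabla U_v(\vartheta),\vartheta-\vartheta'\rangle\ge1/2000$.*

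*Proof.* Choose $k\in\{1,\dots,K\}$ with $|t-k|\le1/2$. Then $\omega(t-k)\ge1/4$, $\omega'(t-k)=1/2$ and $q_k(t)\ge1/5$.

Since $\|x_i\|\le1=\|v_i\|$, we have $1-\langle x_i,v_i\rangle\ge\frac12\|x_i-v_i\|^2$. Differentiation then gives
$$
\langle\nabla_{x_i}U_v,\,x_i-v_i\rangle\ge\Big(12\sum_{j\ge i}\omega(t-j)|\phi'(R_j)|+\frac{q_i(t)}{16}\Big)\|x_i-v_i\|^2. \tag{13}
$$
Since $|q_j'|\le2q_j$, we also have
$$
\Big|\partial_tU_v-1+6\sum_j\omega'(t-j)\phi(R_j)\Big|\le\frac14. \tag{14}
$$

*Case 1: $\|x_k-v_k\|^2>1/25$.* Replace $x_k$ by $v_k$. By (13), the inner product is at least $\frac1{80}\cdot\frac1{25}=\frac1{2000}$.

*Case 2: $1/25<R_k\le4/25$.* Replace $x_{\le k}$ by $v_{\le k}$, a move of length at most $2/5$. Here $|\phi'(R_k)|\ge3/5$. Sum (13) over $i\le k$ and keep only the terms with $j=k$. The result is at least $12\cdot\frac14\cdot\frac35\cdot\frac1{25}$.

*Case 3: $R_k\le1/25$.* Then $k<K$, so we may replace $t$ by $t+1$. By (14), $\partial_tU_v\le\frac54-3(\frac45)^3<-\frac14$.

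*Case 4: none of the above holds.* Then $R_{k-1}>3/25$, so $k\ge2$ and we may replace $t$ by $t-1$. At most one index $j\ne k$ has $\omega'(t-j)\ne0$, and it satisfies $j\ge k-1$. For all $j\ge k-1$ we have $\phi(R_j)\le(2/5)^3$. By (14), $\partial_tU_v\ge\frac34-6\cdot\frac32\cdot(\frac25)^3>\frac16$. ∎

### Part II: Realization by one policy class

An action is a pair $(o,a)$, where $o$ is a *probe* and $a\in\{\pm1\}$. There are three kinds of probe, listed below with $j\in\{1,\dots,K\}$.

| Probe $o$ | Probability $P_\vartheta(o)$ | Bias $b_o(\vartheta)$ | Coefficient $\chi_v(o)$ |
|---|---|---|---|
| $\star$ | $\frac13$ | $t/(2K)$ | $2K$ |
| $(j,h)$, with $h:\mathcal C^j\to\{\pm1\}$ | $\frac1{3K}2^{-\lvert\mathcal C\rvert^j}$ | $\omega(t-j)\sum_{u\in\mathcal C^j}h(u)\,\phi(\lVert x_{\le j}-u\rVert^2)$ | $-6K\,h(v_{\le j})$ |
| $(j,\zeta)$, with $\zeta\in\mathcal Q$ | $\frac13q_j(t)2^{-m}$ | $\langle\zeta,x_j\rangle$ | $-\operatorname{sign}\langle\zeta,v_j\rangle/(8\mu)$ |

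Here $\operatorname{sign}0=0$, and $\mu=\mathbb E|\langle\zeta,v_j\rangle|$ for $\zeta$ uniform on $\mathcal Q$. This number does not depend on $v_j$. The variable $\sqrt m\langle\zeta,v_j\rangle$ has second moment $1$ and fourth moment at most $3$, so Hölder's inequality gives $\mu\ge(3m)^{-1/2}$.

The policy is
$$
\pi_\vartheta(o,a)=P_\vartheta(o)\,\frac{2+a\,b_o(\vartheta)}4.
$$
It does not depend on $v$.

**Regularity.** The bumps in the second row are supported on disjoint balls, since their radius is $1/\sqrt5<1/2$ and their centers are at least $1$ apart. Hence each $b_o$ is $C^2$ and satisfies $|b_o|\le1$ on $\Theta_0$. For the same reason, its gradient norm and Hessian operator norm are bounded by absolute constants. The gradient and Hessian of $\log P_\vartheta(o)$ are bounded by $2$.

There is therefore an absolute constant $C_0$ with $\|\nabla\log\pi_\vartheta\|\le C_0$ and $\|\nabla^2\log\pi_\vartheta\|\le C_0^2$ on $\Theta_0$. We take $\Theta=C_0\Theta_0$ and $\theta=C_0\vartheta$. Assumptions 1, 3 and 4 then hold with $S=L_G=1$.

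**Costs.** Put $f_v(o,a)=6\iota\,a\,\chi_v(o)$. Since $36K\iota\le1/2$ and $\frac34\iota\sqrt{3m}\le1/2$, we have $|f_v|\le1/2$. In instance $v$, the cost of action $(o,a)$ is uniform on $[\frac12,1]$ with probability
$$
(1-\nu)+\nu(1-\nu)f_v(o,a),
$$
and is uniform on $[-1,-\frac12]$ otherwise. Thus $|F|\le1$, and $F$ has a density bounded by $2$.

**The objective.** For a uniformly random $h$, the mean of $h(u)h(v_{\le j})$ is $1$ if $u=v_{\le j}$ and $0$ otherwise. By symmetry of the coordinates, $\mathbb E[\zeta\operatorname{sign}\langle\zeta,v_j\rangle]=\mu v_j$. Hence $\sum_oP_\vartheta(o)b_o(\vartheta)\chi_v(o)=U_v(\vartheta)/3$. Since $a$ has conditional mean $b_o/2$ given $o$,
$$
\bar f:=\mathbb E_\theta[f_v]=\iota\,U_v(\vartheta).
$$
For $|\xi|\le1/2$, the expectile equation reads
$$
(1+\nu\bar f)\big(\tfrac34-\xi\big)=(1-(1-\nu)\bar f)\big(\tfrac34+\xi\big).
$$
Its solution has modulus at most $1/4$, so it is the expectile:
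$$
\xi_\nu(\theta)=\psi(\iota U_v(\vartheta)),\qquad\psi(f)=\frac{3f}{4(2+(2\nu-1)f)}. \tag{15}
$$
On $[-\frac12,\frac12]$ we have $\frac6{25}\le\psi'\le\frac23$. The range of $\xi_\nu$ therefore has length at most $\frac23\cdot16K\iota\le\Delta$. This proves (i). We also have $\|\nabla\xi_\nu\|\le\frac23\|\mathbb E_\theta[f_v\,g]\|\le1$.

### Part III: Derivation via Fano's inequality

**Step 1: A stationary point identifies $v$.** Suppose $R_K\ge1/4$. Take $\vartheta'$ from Lemma 3 and put $\theta'=C_0\vartheta'$. By (15),
$$
\langle\nabla\xi_\nu(\theta),\theta-\theta'\rangle\ge\frac6{25}\cdot\frac\iota{2000}.
$$
Since $\eta\le1$ and $\|\theta-\theta'\|\le2C_0$, the second inequality in (10) gives
$$
\Gamma_\eta(\theta)\ge c_1\iota,\qquad c_1=\frac3{25000(1+2C_0)}.
$$
Choose $\iota=2\epsilon/c_1$, which is admissible when $\epsilon\le c_1\Delta/144$.

If $\mathbb E[\Gamma_\eta(\hat\theta)]\le\epsilon$, Markov's inequality shows that the output has $R_K<1/4$ with probability at least $1/2$. Distinct words are at distance at least $1$. So on this event, $v$ is the word nearest to the $x$-part of $\hat\theta/C_0$.

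**Step 2: The information required.** Let $v$ be uniform on $\mathcal C^K$. Let $\mathcal I$ be its mutual information with the full history, including the algorithm's random seed. Fano's inequality states that any estimate of $v$ is correct with probability at most $(\mathcal I+\log2)/\log|\mathcal C^K|$. Therefore
$$
\mathcal I\ge\frac{Km}{16}-\log2\ge\frac{Km}{32}.
$$

**Step 3: The information available.** Compare instance $v$ with the reference instance in which $f_v$ is replaced by $0$. For any action, the Kullback–Leibler divergence between the two cost laws equals that between the signs of the costs. It is at most their $\chi^2$-divergence, which is
$$
\frac{(\nu(1-\nu)f_v)^2}{\nu(1-\nu)}\le\frac{\nu(1-\nu)}4.
$$
The algorithm selects actions by the same rule in both instances. By the chain rule, the divergence between the laws of the full histories is at most $n\nu(1-\nu)/4$. Mutual information is at most the average divergence to any fixed reference law, so $\mathcal I\le n\nu(1-\nu)/4$.

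Combine Steps 2 and 3 with $K\ge\Delta/(144\iota)$ and $m\ge1/(14\iota^2)$. We obtain
$$
n\ge\frac{Km}{8\nu(1-\nu)}\ge\frac{\Delta}{16128\,\nu(1-\nu)\,\iota^3}.
$$
Since $\iota=2\epsilon/c_1$ and $c_1$ is an absolute constant, this proves (ii). ∎
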